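\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}

\begin{document}

\title[Short proofs for nonlinear Kantorovich problems]
{Short proofs of Popova's theorems on nonlinear Kantorovich problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We give short self-contained proofs of the theorems of S.N.~Popova on
transport costs that depend on conditional measures. Existence of a minimizer
for the cost $\Psi(g(p)-f(x))$ is proved without dual potentials, and the
assumptions that $\Psi$ is smooth, $g$ is bounded and $f$ is continuous are
removed. The reduction to the Monge problem with convex dominance is obtained
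in all separable Banach spaces from one Hahn--Banach extension, without
Strassen's theorems. Non-existence is shown by an explicit cost that is affine
in the conditional measure.

\medskip
Keywords: nonlinear Kantorovich problem, weak optimal transport, conditional
measure, monotone set, convex dominance.

\section{Introduction}

Let $\mu$ and $\nu$ be Borel probability measures on Souslin spaces $X$ and
$Y$, and let $\Pi(\mu,\nu)$ be the set of plans, that is, of Borel probability
measures on $X\times Y$ with these marginals. The classical Kantorovich
problem asks for a plan minimizing the integral of a cost $h(x,y)$. In the
Monge problem only plans carried by graphs of mappings compete.

Each plan can be written as $\sigma(dx\,dy)=\sigma^x(dy)\,\mu(dx)$ with
conditional measures $\sigma^x$ on $Y$. When the cost depends on $\sigma^x$,
the problem becomes nonlinear. Such problems were introduced in \cite{GRST}
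and studied, among other works, in \cite{BBP}, \cite{ABP}, \cite{BR},
\cite{BPR}. The two main results of Popova's paper \cite{P} are an existence
theorem for a class of costs that need not be convex in $\sigma^x$
(Theorem~3.1 there) and a reduction to a Monge problem with convex dominance
(Theorems~4.1 and~4.7). That paper also contains a non-existence theorem
(Theorem~2.2). All our references to \cite{P} are to its arXiv version.

We write $\PP(Y)$ for the space of Borel probability measures on $Y$ with the
weak topology. It is Polish when $Y$ is. Besides the theorems of Prokhorov,
Riesz and Hahn--Banach, Jensen's inequality and the existence of conditional
measures, we use the following textbook facts (see \cite{B}). Borel
probability measures on Souslin spaces are Radon, and compact subsets of such
spaces are metrizable. A Polish space is Borel isomorphic to a Borel subset
of $[0,1]$. Every Borel probability measure on a Polish space is a measurable
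image of any given atomless probability measure.

We can always assume that $X$ and $Y$ are Polish. Indeed, being Radon, $\nu$
is concentrated on a countable union $Y_0$ of disjoint metrizable compact
sets. With the topology of their disjoint sum, $Y_0$ is Polish and has the
same Borel sets. Almost all conditional measures of any plan are concentrated
on $Y_0$, and the inclusion $\PP(Y_0)\to\PP(Y)$ is continuous and affine. So
passing to $Y_0$ preserves all the problems and hypotheses below. The same
applies to $X$.

Our purpose is to give simpler proofs of all these theorems of \cite{P}.
Section~2 contains the non-existence example. In Section~3 we prove the
existence theorem under weaker hypotheses. In Section~4 we prove the reduction
theorem, in finite and infinite dimensions at once. The three sections are
independent, and none of them relies on a result from the theory of optimal
transport or of martingale couplings.

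\section{A cost function $h(x,y,\sigma^x)$ with no optimal plan}

We begin with the problem
\begin{equation}\label{xyp}
\int_{X\times Y}h(x,y,\sigma^x)\,\sigma(dx\,dy)\to\inf,
\qquad \sigma\in\Pi(\mu,\nu).
\end{equation}
The proof of \cite[Theorem~2.2]{P} builds a cost that is convex in the last
argument and has no optimal plan, relying on a non-existence result from
\cite{BPR}. We use instead a penalty that forces $\sigma^x$ to be a Dirac
measure, together with the familiar splitting obstruction in the Monge
problem, which also underlies \cite[Examples~4.5 and~4.6]{P}.

\begin{theorem}\label{t-non}
Let $\mu=\nu$ be Lebesgue measure on $X=Y=[0,1]$. The function
$$
h(x,y,p)=\bigl|\,x-|2y-1|\,\bigr|+\int_0^1|y-z|\,p(dz)
$$
is bounded, affine in $p$ and jointly Lipschitz, where $\PP(Y)$ carries the
Kantorovich--Rubinshtein distance
$\sup\{\int\varphi\,d(p-p'):\ |\varphi|\le1,\ \mathrm{Lip}\,\varphi\le1\}$.
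For this function the infimum in \eqref{xyp} is not attained.
\end{theorem}

\begin{proof}
The properties of $h$ are evident. Divide $[0,1]$ into $n$ equal intervals.
For each of them, say $\Delta$, the set $\{y:|2y-1|\in\Delta\}$ consists of
two intervals of length $1/(2n)$. Translate the two halves of $\Delta$ onto
them. The resulting mapping preserves Lebesgue measure, and the plan on its
graph costs at most $1/n$. So the infimum is zero.

For a plan $\sigma$ of zero cost, the second term gives
$\sigma^x=\delta_{T(x)}$ almost everywhere for some Borel mapping $T$, and the
first gives $x=|2y-1|$ $\sigma$-a.e. Hence $y=T(|2y-1|)$ for almost all $y$.
This is impossible, because the right side is invariant under $y\mapsto1-y$.
\end{proof}

\section{Existence of a minimizer for the cost function
$\Psi(g(\sigma^x)-f(x))$}

We turn to the problem
\begin{equation}\label{psi}
\int_X\Psi\bigl(g(\sigma^x)-f(x)\bigr)\,\mu(dx)\to\inf,
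\qquad \sigma\in\Pi(\mu,\nu).
\end{equation}
The general existence theorems of \cite{BBP} and \cite{BR} require convexity
in $\sigma^x$, which may fail here.

A Lipschitz hypersurface in $\R^d$ is a set $\{w+\theta(w)e:\ w\in e^\perp\}$,
where $e\ne0$ and $\theta\colon e^\perp\to\R$ is Lipschitz. It has Hausdorff
dimension $d-1$, and for $d=1$ it is a point. Inequalities between vectors are
understood coordinatewise.

\begin{theorem}\label{t-ex}
Let $X,Y$ be Souslin spaces, $\mu\in\PP(X)$, $\nu\in\PP(Y)$. Let
$f\colon X\to\R^d$ be Borel, $g\colon\PP(Y)\to\R^d$ continuous and
$\Psi\colon\R^d\to[0,\infty)$ strictly convex. If $d>1$, let $\mu\circ f^{-1}$
vanish on Lipschitz hypersurfaces; if $d=1$, let $\mu$ have no atoms. Then the
infimum in \eqref{psi} is attained in each of the following cases:

{\rm(i)} every set $\{g=u\}$, $u\in\R^d$, is convex;

{\rm(ii)} every set $\{g\le u\}$, $u\in\R^d$, is convex, and
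$\Psi(z)\le\Psi(z')$ whenever $z\le z'$.
\end{theorem}

This contains \cite[Theorem~3.1]{P}, where in addition $f$ is continuous, $g$
is bounded, $\Psi\in C^{1,1}_{loc}$, and for $d>1$ the measure
$\mu\circ f^{-1}$ vanishes on all sets of Hausdorff dimension at most $d-1$.

As in \cite{P}, we first relax the problem to random measures with a fixed
mean, a device of \cite{BBP} and \cite{BPR}. The return to a plan in Step~3,
including the treatment of atoms, also follows \cite{P}. The simplification
is in the central part. There \cite{P} obtains dual potentials from the strong
monotonicity theorem of \cite{BGMS}, proves local semiconcavity of a potential,
and applies the dimension bound for the singular set of a concave function.
We replace all of this by one exchange between two independent copies and the
next elementary proposition.

Statements of this kind are well known: see Zaj\'{\i}\v{c}ek \cite{Z} for
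monotone operators and Gangbo and McCann \cite{GM} for strictly convex costs.
The idea of using monotonicity directly, without potentials, appears in
Champion and De Pascale \cite{CDP}; see also \cite{RS}. We give a complete
proof.

\begin{proposition}\label{p-mon}
Let $\Psi\colon\R^d\to\R$ be strictly convex, and let
$\Gamma\subset\R^d\times\R^d$ satisfy
\begin{equation}\label{mon}
\Psi(u-v)+\Psi(u'-v')\le\Psi(u-v')+\Psi(u'-v)
\quad\text{for all }(v,u),(v',u')\in\Gamma.
\end{equation}
Then countably many Lipschitz hypersurfaces cover the set of all $v$ such that
$(v,u)\in\Gamma$ for more than one $u$.
\end{proposition}

\begin{proof}
Let $S$ be the set of triples $(v,u_1,u_2)$ with $(v,u_1),(v,u_2)\in\Gamma$
and $u_1\ne u_2$. Since $S$ has a countable base, it suffices to show that
each $(\bar v,\bar u_1,\bar u_2)\in S$ has a neighborhood $W$ in $S$ whose
projection to the first coordinate lies in a Lipschitz hypersurface.

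Put $e=(\bar u_1-\bar u_2)/2$. For two points $(v,u_1,u_2)$ and
$(v',u_1',u_2')$ of $W$, take subgradients $s$ and $s'$ of $\Psi$ at
$z=u_1-v'$ and $z'=u_2'-v$. The subgradient inequality and \eqref{mon} give
\begin{align}
\langle s-s',v'-v\rangle
&\le\Psi(u_1-v)-\Psi(z)+\Psi(u_2'-v')-\Psi(z')\le0,\label{a}\\
\langle s-s',e\rangle
&\ge\Psi(z)-\Psi(z-e)+\Psi(z')-\Psi(z'+e).\label{b}
\end{align}
If both points equal $(\bar v,\bar u_1,\bar u_2)$, then
$z-e=z'+e=(z+z')/2$, so the right side of \eqref{b} is positive by strict
convexity. A convex function on $\R^d$ is continuous and has locally bounded
subgradients. Hence, for small $W$, there are constants $\delta,C>0$ such that
$\langle s-s',e\rangle\ge\delta$ and $|s-s'|\le C$ for all pairs of points
of $W$.

Write $v'-v=te+w$ with $w\perp e$. Then \eqref{a} gives $t\le C|w|/\delta$,
and interchanging the two points gives $|t|\le C|w|/\delta$. So the projection
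of $W$ is the graph of a Lipschitz function on a subset of $e^\perp$, and this
function has a Lipschitz extension to $e^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-ex}]
We take $Y$ Polish and put $m=\mu\circ f^{-1}$, $c(v,p)=\Psi(g(p)-v)$.

\smallskip
{\it Step 1: relaxation.}
Call a random element $(V,M)$ of $\R^d\times\PP(Y)$ admissible if $V$ has law
$m$ and $\E M=\nu$. Every plan gives one, namely $(f(x),\sigma^x)$ on
$(X,\mu)$. The admissible laws form a weakly closed set, since
$p\mapsto\int\varphi\,dp$ is bounded and continuous for $\varphi\in C_b(Y)$.
This set is also uniformly tight. Indeed, take compact sets $K_n$ with
$\nu(Y\setminus K_n)\le\varepsilon4^{-n}$. By Markov's inequality, with
probability at least $1-\varepsilon$ the measure $M$ belongs to the compact set
$$
\{p:\ p(Y\setminus K_n)\le2^{-n}\text{ for all }n\ge1\}.
$$
As $c$ is continuous and nonnegative, $\E\,c(V,M)$ is a lower semicontinuous
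function of the law. So it attains its minimum $J$ at some admissible pair
$(V,M)$. It is enough to find a plan of cost at most $J$, and we may assume
that $J<\infty$.

\smallskip
{\it Step 2: exchange.}
Take an independent copy $(V',M')$ of $(V,M)$. Put $(N,N')=(M',M)$ on the event
$$
B=\{c(V,M')+c(V',M)<c(V,M)+c(V',M')\},
$$
and $(N,N')=(M,M')$ outside it. By symmetry, $(V,N)$ and $(V',N')$ have the
same law. This law is admissible, because $N+N'=M+M'$. If $B$ had positive
probability, we would get
$$
2\,\E\,c(V,N)=\E\,[c(V,N)+c(V',N')]<2J.
$$
So $B$ is null. By continuity of $\Psi$, the support $\Gamma$ of the law of
$(V,g(M))$ satisfies \eqref{mon}.

\smallskip
{\it Step 3: averaging.}
Let $P^v$ be the conditional law of $M$ given $V=v$, let
$\beta(v)=\int p\,P^v(dp)$, and let $A$ be the at most countable set of atoms
of $m$. If $d>1$, then $A$ is empty and the exceptional set in
Proposition~\ref{p-mon} is $m$-null. If $d=1$, the exceptional set is at most
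countable. In either case, for $m$-a.e. $v\notin A$ the function $g$ is
$P^v$-a.e. equal to a constant $u(v)$.

A closed convex subset of $\PP(Y)$ of full $P^v$-measure contains $\beta(v)$,
since no function in $C_b(Y)$ can strictly separate $\beta(v)$ from it. Thus
$g(\beta(v))=u(v)$ in case (i), and $g(\beta(v))\le u(v)$ in case (ii). In both
cases
$$
c(v,\beta(v))\le\Psi(u(v)-v)=\int c(v,p)\,P^v(dp)
\quad\text{for $m$-a.e. }v\notin A.
$$
Put $\sigma^x=\beta(f(x))$ if $f(x)\notin A$. If $v\in A$, then $d=1$ and $\mu$
is atomless, so on $f^{-1}(v)$ we can choose a measurable mapping
$x\mapsto\sigma^x$ taking the normalized restriction of $\mu$ to $P^v$. Then
$\int\sigma^x\,\mu(dx)=\int\beta(v)\,m(dv)=\nu$, so $\sigma^x(dy)\,\mu(dx)$ is
a plan, and its cost is
\[
\int c(f(x),\sigma^x)\,\mu(dx)\le\iint c(v,p)\,P^v(dp)\,m(dv)=J.\qedhere
\]
\end{proof}

\section{The cost function $h(x,g(\sigma^x))$ and convex dominance}

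Let $U$ be a separable Banach space, for instance $\R^d$, and let
$F\colon Y\to U$ be a Borel mapping with $\int\|F\|\,d\nu<\infty$. Put
$g(p)=\int F\,dp$. For each plan $\sigma$ the Bochner integral $g(\sigma^x)$
exists for $\mu$-a.e. $x$ and is measurable in $x$. Our last problem is
\begin{equation}\label{gp}
\int_Xh(x,g(\sigma^x))\,\mu(dx)\to\inf,\qquad\sigma\in\Pi(\mu,\nu).
\end{equation}
For $Y=U=\R^d$ and $F(y)=y$ these are the barycentric costs of \cite{GRST}.

Let $\zeta,\eta\in\PP(U)$, where $\eta$ has a finite first moment. We write
$\zeta\preceq_c\eta$ if $\int\varphi\,d\zeta\le\int\varphi\,d\eta$ for every
$\eta$-integrable lower semicontinuous convex $\varphi\colon U\to\R$. The
choice $\varphi=\|\cdot\|$ shows that $\zeta$ then has a finite first moment,
hence a barycenter. The Monge problem with convex dominance is the following
problem for Borel mappings $T\colon X\to U$:
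\begin{equation}\label{monge}
\int_Xh(x,T(x))\,\mu(dx)\to\inf,
\qquad\mu\circ T^{-1}\preceq_c\nu\circ F^{-1}.
\end{equation}
In both problems the infimum is over those competitors for which the integral
is defined in $[-\infty,+\infty]$.

\begin{theorem}[{\cite[Theorems 4.1 and 4.7]{P}}]\label{t-red}
Let $X,Y$ be Souslin spaces, $\mu\in\PP(X)$, $\nu\in\PP(Y)$, and let $U$ and
$F$ be as above. For every Borel function $h\colon X\times U\to\R$,

{\rm(i)} the infima in \eqref{gp} and \eqref{monge} coincide;

{\rm(ii)} if one of them is attained, then so is the other.
\end{theorem}

The substance of the theorem is the following proposition.

\begin{proposition}\label{p-real}
If $T\colon X\to U$ is Borel and $\mu\circ T^{-1}\preceq_c\nu\circ F^{-1}$,
then some plan $\sigma\in\Pi(\mu,\nu)$ satisfies $g(\sigma^x)=T(x)$ for
$\mu$-a.e. $x$.
\end{proposition}

When $X=Y=U=\R^d$ and $T$ and $F$ are the identity, this is Strassen's theorem
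on martingale couplings \cite{S}. Conversely, a martingale coupling can be
transferred to given random variables, as explained in the scalar case in
\cite{Sin}; that route leaves the difficulty inside Strassen's theorem. The
proof in \cite{P} uses Strassen's general criterion for measures with given
marginals, compares two concave envelopes, and passes through several
successive classes of mappings $F$.

We construct $\sigma$ directly. The only convex functions needed are maxima of
affine ones. Their use goes back to the comparison of experiments \cite{Bl},
\cite{LC}, and is also the basis of Armbruster's linear programming approach
\cite{A} for bounded random vectors in $\R^d$. We index the affine functions
by $X$, realized as $[0,1]$. Compactness then comes from the unit square, so
the dimension of $U$ and the continuity or boundedness of $F$ play no role.

\begin{proof}[Proof of Proposition \ref{p-real}]
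The assertion involves only the Borel structures of $X$ and $Y$. Embedding
these spaces (taken Polish) in $[0,1]$ as Borel sets and extending $T$ and $F$
by zero, we may assume that $X=Y=[0,1]$.

Let $E$ be the vector space of real functions $w(x,y)$ that are continuous in
$x$ and Borel in $y$, with $\max_x|w(x,y)|$ integrable with respect to $\nu$.
On $E$ we have the sublinear functional
$$
H(w)=\int\max_xw(x,y)\,\nu(dy).
$$
The integrand is Borel, being a supremum over rational $x$.

Consider finite sums $a(x,u)=\sum_kq_k(x)a_k(u)$, where $q_k\in C[0,1]$ and the
$a_k$ are continuous affine functions on $U$. The functions
$w_a(x,y)=a(x,F(y))$ form a subspace of $E$. Since
$\varphi(u)=\max_xa(x,u)$ is convex and Lipschitz,
\begin{equation}\label{key}
\int a(x,T(x))\,\mu(dx)\le\int\varphi(T)\,d\mu\le\int\varphi(F)\,d\nu=H(w_a).
\end{equation}
Applied to $a$ and $-a$, this shows that the left side vanishes if $w_a=0$. So
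the left side defines a linear functional $L(w_a)$. By the Hahn--Banach
theorem, $L$ extends to $E$ with $L\le H$. Using this bound for $w$ and $-w$,
we get
\begin{equation}\label{sand}
\int\min_xw(x,y)\,\nu(dy)\le L(w)\le\int\max_xw(x,y)\,\nu(dy),\qquad w\in E.
\end{equation}

In particular, $L$ is positive and $L(1)=1$. By the Riesz theorem, on
$C([0,1]^2)$ it is the integral with respect to a probability measure
$\sigma$. The second marginal of $\sigma$ is $\nu$, by \eqref{sand} with $w$
independent of $x$. The first marginal is $\mu$, by the definition of $L$ with
$a(x,u)=q(x)$.

Fix $q\in C[0,1]$. The equality $L(q(x)\psi(y))=\int q(x)\psi(y)\,d\sigma$
holds for continuous $\psi$. It extends to all $\nu$-integrable Borel $\psi$,
because both sides are linear in $\psi$ and bounded in absolute value by
$\|q\|_\infty\|\psi\|_{L^1(\nu)}$. For $\psi=l\circ F$ with $l\in U^*$ it reads
$$
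\int q(x)\,l(T(x))\,\mu(dx)=\int q(x)\,l(g(\sigma^x))\,\mu(dx).
$$
As $q$ is arbitrary, $l(T(x))=l(g(\sigma^x))$ for $\mu$-a.e. $x$. It remains to
let $l$ run through a countable family separating the points of $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-red}]
Let $\sigma$ be a plan and let $T$ be a Borel version of
$x\mapsto g(\sigma^x)$. For $\varphi$ as in the definition of $\preceq_c$,
Jensen's inequality gives $\varphi(T(x))\le\int\varphi(F)\,d\sigma^x$ almost
everywhere. Integration yields $\mu\circ T^{-1}\preceq_c\nu\circ F^{-1}$. By
Proposition~\ref{p-real}, every $T$ with this property arises from a plan. So
the integrals in \eqref{gp} and \eqref{monge} take the same set of values,
which proves (i) and (ii).
\end{proof}

\begin{remark}
\rm
In the proofs of \cite[Propositions~4.2 and~4.8]{P}, the continuous case is
applied to bounded continuous approximations $F_n$ of $F$, with the dominated
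measure $\zeta$ unchanged. This needs $\zeta\preceq_c\nu\circ F_n^{-1}$, which
fails, for example, whenever $\zeta$ has unbounded support. The issue does not
arise above, since \eqref{key} is used only for $F$ itself.
\end{remark}

\end{document}
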